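# Superpolynomial Growth of the Number of Solutions of Δu + |u|^{p−1}u = 0, p ≥ 3, on Rectangles, Discs and Annuli

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax theorems, and the algorithms modelled on them, supply about one solution of a superlinear elliptic problem for each Morse index. We show that this can be a vanishing part of the solution set. Let $p\ge3$, and consider $\Delta u+|u|^{p-1}u=0$ with zero Dirichlet data on a fixed planar domain which is a disc, a concentric annulus, or a finite union of cells of a rectangular grid. For all large $k$ there are at least $e^{c\sqrt k}$ solutions, distinct modulo symmetries, whose Morse index plus nullity is at most $k$. On the grid domains, which include all rectangles, the number of critical values below $E$ grows faster than every power of $E$. Hence the Ljusternik–Schnirelman values do not exhaust the critical values there, which answers a question of Brasco and Franzina for these exponents in the plane. The proofs rest on the fact that two parallel rows of alternating peaks with slightly different periods repel each other, whatever their signs.

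**Keywords.** Multiple solutions, Morse index, Lane–Emden equation, Critical values, Local minimax

**AMS(MOS) subject classifications.** 35J61, 58E05, 35P30

**Abbreviated title.** The Number of Solutions of the Lane–Emden Equation

## 1 Introduction

A variational problem often has many unstable solutions, and much work has gone into computing them one after another. To judge how complete such a computation can be, one has to know how many solutions there are. Our model problem is the Lane–Emden boundary value problem (BVP)

$$(1.1)\qquad \Delta u+f(u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad f(u)=|u|^{p-1}u,$$

on a bounded domain $\Omega\subset\mathbb R^2$. Its solutions are the critical points in $H_0^1(\Omega)$ of

$$(1.2)\qquad J(u)=\int_\Omega\Big\{\frac12|\nabla u|^2-F(u)\Big\},\qquad F(u)=\frac{|u|^{p+1}}{p+1}.$$

The *Morse index* $\mathrm{MI}(u)$ is the number of negative Dirichlet eigenvalues of $-\Delta-f'(u)$. We write $\mathrm{MI}^*(u)$ for the number of nonpositive ones, that is, the index plus the nullity.

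Ambrosetti–Rabinowitz [2] proved that (1.1) has infinitely many solutions. Ljusternik–Schnirelman theory gives one minimax level for each $k$, and this level carries a solution with $\mathrm{MI}\le k$; see Bahri–Lions [3]. Numerical methods have followed the same pattern. The algorithms of Choi–McKenna [9] and Ding–Costa–Chen [14] aim at $\mathrm{MI}=1$ and $\mathrm{MI}=2$. The local minimax method of Li–Zhou [16] builds the $k$-th solution over the span of $k-1$ known ones. All of this suggests that solutions are arranged roughly like the eigenfunctions of $-\Delta$, as they are on an interval. Brasco–Franzina [7, §1.3] list it as open whether, for a superlinear power, there is any open set with a critical value that is not a Ljusternik–Schnirelman level.

Additional solutions are usually obtained by letting the problem degenerate. One may thin an annulus [10], narrow the corridors of a dumbbell [12], let $p\to\infty$ [5], or move a parameter towards a multiple eigenvalue [18]. The computations in [16] illustrate the first two mechanisms. In contrast, a convex planar domain has exactly one positive solution [4, 8]. None of these results describes the high energy solutions of one fixed problem. To our knowledge, no lower bound growing faster than a power of the index has been proved for (1.1) on a fixed piecewise smooth domain.

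DEFINITION 1.1. *A* grid domain *is a domain which is the interior of a finite union of closed cells of a rectangular grid with congruent cells. Two solutions are* equivalent *if they agree up to sign and an isometry of $\Omega$.*

Rectangles are grid domains, and so are L-shaped and dumbbell-shaped domains drawn on a grid, with or without cavities. For every $p\ge3$ we prove the following.

(a) On a grid domain, a disc or a concentric annulus, there are at least $e^{c\sqrt k}$ inequivalent solutions with $\mathrm{MI}^*\le k$ for all large $k$ (Theorem 4.1). For $\Delta u+u^3=0$, the equation computed in [16], there are at least $e^{cM}$ solutions with $|u|\le M$ for all large $M$.

(b) On a grid domain, the number of critical values below $E$ exceeds every power of $E$ as $E\to\infty$ (Theorem 5.1). The number of Ljusternik–Schnirelman levels below $E$ is polynomially bounded, so most critical values are not such levels.

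The construction closest to ours is that of Ackermann–Clapp–Pacella [1]. They line up copies of a ground state in a long tube and minimize a reduced energy. Neighbouring copies must have opposite signs in order to repel, so the number of peaks fixes the pattern. Chains of alternating peaks also occur in [19]. For Hamiltonian ODEs, gluing different homoclinic orbits of a real saddle is a known source of chaos, under hypotheses on those orbits; see Berti–Bolle [6]. The reduction and minimization below follow these models. What is needed for (1.1) is a building block whose sign can be chosen freely. Our argument has three elements.

(1) Reflect the ground state of a strip oddly and rescale it. This gives, for each integer $n$, a *row* of alternating peaks with frequency $n$. A Bloch decomposition shows that the row is nondegenerate for all $n$ in an arithmetic progression.

(2) The leading interaction between rows of two nearby frequencies is of second order, so it does not depend on their signs. It is governed by the stretching and bending stiffnesses of a row. Scaling invariance gives both exactly, and the net force is repulsive.

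(3) We alternate coarse and fine rows and give each fine row an arbitrary sign. The positions are found by balancing the pressure in the gaps, with estimates independent of the number of rows.

Section 2 treats a single row and its response to a neighbour. Section 3 reduces the problem for a chain of rows to their positions. Section 4 counts solutions and draws a consequence for the local minimax method. Section 5 counts critical values.

## 2 Rows of Peaks and Their Interaction

From now on $p\ge3$ and $\alpha=2/(p-1)$. Let $S=\mathbb R\times(0,\pi)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(S)$. We expand functions on $S$ as $g=\sum_l g_l(x)\sin ly$, which also extends them to $\mathbb R^2$. The *frequencies* of $g$ are the $l$ with $g_l\not\equiv0$.

The Dirichlet Green operator $\mathcal G=(-\Delta)^{-1}$ of $S$ is given by

$$(2.1)\qquad (\mathcal Gg)_l(x)=\frac1{2l}\int_{\mathbb R}e^{-l|x-x'|}g_l(x')\,dx'.$$

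Together with local elliptic estimates, this gives

$$(2.2)\qquad (|\mathcal Gg|+|\nabla\mathcal Gg|)(x,y)\le C\sup_{x',y'}e^{-|x-x'|/2}|g(x',y')|.$$

Likewise, if $g=O(e^{-\lambda|x|})$ and all its frequencies exceed $\lambda$, then $\mathcal Gg$ and $\nabla\mathcal Gg$ are $O(e^{-\lambda|x|})$.

The equation $\Delta Q+f(Q)=0$ has a positive least energy solution $Q\in H_0^1(S)$. After a translation, $Q$ is symmetric about the lines $x=0$ and $y=\pi/2$, decreases away from both, and is $O(e^{-|x|})$; see [1, §1 and Lemma 2.9]. It minimizes the energy on the Nehari manifold, so its Morse index is one. By the strong maximum principle and Hopf's lemma, $Q_x<0$ in $S\cap\{x>0\}$ and $Q_y>0$ for $|y|<\pi/2$.

The function $f(Q)$ is $O(e^{-3|x|})$ and has only odd frequencies. Thus (2.1) yields

$$(2.3)\qquad Q=\kappa e^{-|x|}\sin y+O\big((1+|x|)e^{-3|x|}\big),\qquad \kappa=\frac1\pi\int_Sf(Q)e^x\sin y>0,$$

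with the same remainder for the gradient.

Put $I=\int_SF(Q)$. The integral $\int_0^\pi(\frac12Q_x^2-\frac12Q_y^2+F(Q))\,dy$ is independent of $x$, hence zero. Also $\int_S|\nabla Q|^2=(p+1)I$. Therefore

$$(2.4)\qquad \int_S(Q_y^2-Q_x^2)=2I,\qquad \int_SQ_y^2=\frac{p+3}2I.$$

Let $V=f'(Q)$ and $\mathcal L=-\Delta-V$. The potential $V$ is even and $\pi$-periodic in $y$, and $V=O(e^{-2|x|})$. The next lemma follows the planar arguments of [11, 17]; see also [13].

LEMMA 2.1. *The kernel of $\mathcal L$ in $H_0^1(S)$ is spanned by $Q_x$.*

Proof. On $S\cap\{x>0\}$, the function $-Q_x$ is a positive $H_0^1$ solution. So the quadratic form of $\mathcal L$ is nonnegative there and vanishes only on multiples of $Q_x$. The same holds for $Q_y$ on $\{|y|<\pi/2\}$, so the form is strictly positive on the subdomain $\{0<y<\pi/2\}$. It remains to exclude a kernel element $\phi\ne0$ which is even about both axes of symmetry.

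Such a $\phi$ is a second eigenfunction, so it has exactly two nodal domains. By the preceding facts and unique continuation, neither lies on one side of an axis. Hence each meets both axes and is symmetric about them.

A nodal domain which misses the centre therefore contains a Jordan curve around the centre. If the other one contains the centre, it lies inside this curve. Otherwise both contain such curves, and the two curves are nested. In either case one nodal domain is relatively compact in $S$. By Hopf's lemma, the normal derivative $\partial_{\mathbf n}\phi$ has one strict sign on $\partial S$.

The function $\chi=xQ_x+(y-\frac\pi2)Q_y+\alpha Q$ satisfies $\mathcal L\chi=0$ and is negative on $\partial S$. Green's formula gives $\int_{\partial S}\chi\,\partial_{\mathbf n}\phi=0$, a contradiction. ∎

For $0<\omega<2$, let $\mathcal L_\omega$ be $\mathcal L$ acting in $L^2(S)$ on functions with $\phi(x,y+\pi)=e^{i\pi\omega}\phi(x,y)$. It is self-adjoint, and its essential spectrum is positive. Put $E^\pm=e^{\pm\omega x+i\omega y}$. The following lemma determines the sign of the force between rows.

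LEMMA 2.2. *The operator $\mathcal L_\omega$ is invertible for all $\omega\neq1$ close to $1$, and*

$$(2.5)\qquad \lim_{\omega\to1}(\omega-1)^2\big\langle\mathcal L_\omega^{-1}VE^-,VE^\pm\big\rangle=\frac{\pi^2\kappa^2}{2I}\Big(\frac{p-1}{p+3}\pm1\Big).$$

Proof. Split an element of $\ker\mathcal L_1$ into its odd and even parts in $y$. The odd part vanishes on $\partial S$, so it is a multiple of $Q_x$. The even part vanishes at $y=\pm\pi/2$, so it is a multiple of $Q_y$. Thus $0$ is a simple isolated eigenvalue on each of the subspaces of functions odd and even in $x$.

Conjugation by $e^{ity}$ turns $\mathcal L_{1+t}$ into $\mathcal L_1-2it\partial_y+t^2$. Let $\phi$ be $Q_x$ or $Q_y$, and let $\chi$ solve $\mathcal L_1\chi=2\phi_y$. By perturbation theory for a simple eigenvalue, the eigenvalue issuing from $\phi$ is

$$t^2\,\Gamma(\phi)/\|\phi\|^2+O(t^3),\qquad \Gamma(\phi)=\int_S(\phi^2+2\phi\chi_y).$$

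For $\phi=Q_x$ we can take $\chi=-xQ_y$. For $\phi=Q_y$ we can take $\chi=xQ_x+\alpha Q$. Integration by parts and (2.4) give

$$\Gamma(Q_x)=\int_S(Q_x^2-Q_y^2)=-2I,\qquad \Gamma(Q_y)=2\alpha\int_SQ_y^2=2I\,\frac{p+3}{p-1}.$$

Both are nonzero. Hence the conjugated operator is invertible for small $t\ne0$, and $t^2$ times its inverse converges in norm to $\sum_\phi\langle\cdot,\phi\rangle\phi/\Gamma(\phi)$.

The functions $VE^\pm$ depend continuously on $\omega$ in $L^2(S)$. At $\omega=1$ we have $\int_SE^\pm f(Q)=i\pi\kappa$. Since $V\nabla Q=\nabla f(Q)$, it follows that

$$\langle VE^\pm,Q_x\rangle=\mp i\pi\kappa,\qquad \langle VE^\pm,Q_y\rangle=\pi\kappa.$$

Substitution gives (2.5). ∎

DEFINITION 2.1. *The* row of frequency $n$ *is the solution $W_n(x,y)=n^\alpha Q(nx,ny)$. It is* nondegenerate *if the kernel of $-\Delta-f'(W_n)$ in $H_0^1(S)$ is spanned by $\partial_xW_n$.*

The frequencies of $W_n$ and $f(W_n)$ are odd multiples of $n$. By (2.3), the leading part of $W_n$ is $\kappa_ne^{-n|x|}\sin ny$, where $\kappa_n=\kappa n^\alpha$. We call it the *tail* of the row.

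LEMMA 2.3. *There is an integer $D\ge1$ such that $W_n$ is nondegenerate whenever $n\equiv1\pmod D$.*

Proof. We first show that $\mathcal Z=\{\omega\in(0,1):\ker\mathcal L_\omega\ne0\}$ is finite. Conjugate by $e^{i\omega y}$. The inverse $G(\omega)$ of $-\Delta$ then acts on the mode $e^{2ily}$ by the kernel $e^{-\mu_l|x-x'|}/(2\mu_l)$. Here $\mu_l=2l+\omega$ for $l\ge0$, and $\mu_l=-2l-\omega$ for $l<0$.

Since $V^{1/2}=O(e^{-|x|})$, the compact operators $V^{1/2}G(\omega)V^{1/2}$ extend meromorphically to a connected complex neighbourhood of $[0,1]$. The only pole is a simple one at $0$, and its residue has rank one. By the meromorphic Fredholm theorem [20, Theorem XIII.13], $1-V^{1/2}G(\omega)V^{1/2}$ is either nowhere invertible or invertible off a set with no accumulation point in that neighbourhood. Lemma 2.2 excludes the first case. So $\mathcal Z$ is finite.

Let $D$ be the product of the denominators of the rational points of $\mathcal Z$. If $n\equiv1\pmod D$, then no $j/n$ lies in $\mathcal Z$.

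Rescale a kernel element for $W_n$ to a solution of $\mathcal L\phi=0$ which is odd and $2\pi n$-periodic in $y$. Decompose it into components with $\omega=j/n$, $0\le j<2n$. As $\mathcal L_{2-\omega}$ is the complex conjugate of $\mathcal L_\omega$, only $j=0$ and $j=n$ can occur. These two components are odd in $y$, so they vanish on $\partial S$. By Lemma 2.1 both are multiples of $Q_x$ on $S$. The component $j=0$ is odd about $y=\pi/2$, so it is zero. ∎

Let $n\ne\nu$ be positive integers with $\omega=\nu/n$ close to $1$. Define

$$h_\nu^\pm=e^{\pm\nu x}\sin\nu y,\qquad \psi_{n,\nu}^\pm(x,y)=\mathrm{Im}\,(\mathcal L_\omega^{-1}VE^\pm)(nx,ny).$$

The function $\psi^\pm$ is the response of the row $W_n$ to a tail $h^\pm$. It is bounded, it is odd in $y$ by uniqueness, and its frequencies are $\equiv\pm\nu\pmod{2n}$. It satisfies

$$(2.6)\qquad -\Delta\psi^\pm=f'(W_n)(h^\pm+\psi^\pm).$$

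Set

$$(2.7)\qquad \tau(n,\nu)=\pi\nu+\int_Sf'(W_n)(h^-+\psi^-)h^+,\qquad \rho(n,\nu)=-\int_Sf'(W_n)(h^-+\psi^-)h^-,$$

where $\rho$ is defined only for $\nu<n$.

The right side of (2.6) is $O(e^{-(2n-\nu)|x|})$, and its two lowest possible frequencies are $\nu$ and $2n-\nu$. So (2.1) gives the following estimates, which also hold for gradients. If $\nu>n$, then $\psi^\pm=O(e^{-\lambda|x|})$ for every $\lambda<2n-\nu$. If $\nu<n$, then $\psi^\pm=O(e^{-\nu|x|})$, and as $x\to-\infty$,

$$(2.8)\qquad \psi^-=-\frac{\rho}{\pi\nu}h^++O(e^{nx}),\qquad h^++\psi^+=\frac{\tau}{\pi\nu}h^++O(e^{nx}).$$

Put $\theta=\frac13$ if $p=3$, and $\theta=\min\{\frac13,\frac{p-3}2\}$ if $p>3$.

THEOREM 2.1. *For every $d\ge1$ there are integers $a<b_1<\dots<b_d<(1+\frac\theta2)a$ such that the rows of these frequencies are nondegenerate and*

$$\rho(b_i,a)>0,\qquad\tau(b_i,a)>0,\qquad\tau(a,b_i)>0,\qquad i=1,\dots,d.$$

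Proof. Rescale the integrals in (2.7) to $\mathbb R\times(0,n\pi)$, and use $2\,\mathrm{Im}\,z\,\mathrm{Im}\,z'=\mathrm{Re}(z\bar z'-zz')$. A shift of $y$ by $\pi$ multiplies the term $zz'$ by $e^{2\pi i\omega}$, a nontrivial $n$-th root of unity. So that term integrates to zero, and

$$\int_Sf'(W_n)(h^-+\psi^-)h^\pm=\frac n2\,\mathrm{Re}\Big\{\langle VE^-,E^\pm\rangle+\langle\mathcal L_\omega^{-1}VE^-,VE^\pm\rangle\Big\}.$$

The term $\langle VE^-,E^+\rangle$ is bounded, and $\langle VE^-,E^-\rangle=O((1-\omega)^{-1})$ for $\omega<1$. By (2.5), the second term in braces dominates as $\omega\to1$. Hence $\rho$ and $\tau$ are positive when $\omega$ is close enough to $1$. Take $a\equiv1\pmod D$ large, and $b_i=a+iD$. ∎

## 3 A Reduction for Chains of Rows

Fix $a,b_1,\dots,b_d$ as in Theorem 2.1.

DEFINITION 3.1. *A* chain *is a family $U_j=\sigma_jW_{n_j}(x-x_j,y)$ with increasing positions $x_j$. It is indexed by $\mathbb Z$ or by a finite interval of integers with odd endpoints. For odd $j$ the row is* coarse: *$n_j=a$ and $\sigma_j=(-1)^{(j-1)/2}$. For even $j$ the row is* fine: *$n_j\in\{b_1,\dots,b_d\}$ and $\sigma_j\in\{-1,0,1\}$. A row with $\sigma_j=0$ is* empty.

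Empty rows will mark the boundary of the domain. Let $T_j=x_{j+1}-x_j$ be the length of the $j$-th gap. Let $S_j$ be the part of $S$ where $x_j$ is the nearest of the positions to $x$.

We measure the interaction by a function $\delta(x)$ with $0<\inf\delta\le\sup\delta\le\delta_0$. We also allow a coefficient $\beta(x)$ and a constant $\gamma$, which are needed for polar coordinates. For a constant $K$, assume:

(h1) $\log\delta$ has Lipschitz constant at most $1/6$, and $\delta$ varies by at most a factor $2$ on each component of $\mathbb R\setminus\{x_j\}$;

(h2) $e^{-aT_j}\le K\delta(x_j)$ for all $j$, and $|\beta|+|\gamma|\le K\delta^2$.

Constants may depend on $p$, $K$ and the frequencies $a,b_i$. They do not depend on the chain, and in particular not on the number of rows. The symbol $o(1)$ refers to $\delta_0\to0$, with the same uniformity. Put $w=\delta^{3/2}|\log\delta|$.

The tails of the two neighbours reach $x_j$ with amplitudes

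$$s_j=\sigma_{j-1}\kappa_{n_{j-1}}e^{-n_{j-1}T_{j-1}},\qquad s_j'=\sigma_{j+1}\kappa_{n_{j+1}}e^{-n_{j+1}T_j}.$$

A missing neighbour has amplitude zero. With the right sides evaluated at $(x-x_j,y)$, let

$$h_j=s_jh^-_{n_{j-1}}+s_j'h^+_{n_{j+1}},\qquad \psi_j=\sigma_j^2\big(s_j\psi^-_{n_j,n_{j-1}}+s_j'\psi^+_{n_j,n_{j+1}}\big).$$

Put $U=\sum U_j$ and $\Psi=\sum\psi_j$.

LEMMA 3.1. *On $S_j$ we have, with the same bounds for gradients,*

$$(3.1)\qquad U=U_j+h_j+O(w),\qquad\Psi=\psi_j+O(w),\qquad\psi_j=O(\delta).$$

*Moreover, on $S_j$,*

$$(3.2)\qquad \Delta U+f(U)=f'(U_j)h_j+O(w),\qquad\Delta(U+\Psi)+f(U+\Psi)=O(w).$$

Proof. A point of $S_j$ is at least half a gap away from $x_{j\pm1}$, and a full gap further from all other rows. So (2.3) and (h2) give the first estimate, and also $\sum_{i\ne j}f(U_i)=O(w)$. The sums over distant rows converge geometrically, because $\delta$ at most doubles across a gap and the gaps are long.

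Consider the parts of $\psi_i$, $\nabla\psi_i$ and $f'(U_i)h_i$ produced by a neighbour of frequency $\nu$. By the decay estimates of Section 2 they are bounded by

$$(3.3)\qquad C\,\delta(x_i)^{\nu/a}\,e^{-(3a-2\nu)|x-x_i|}.$$

This is $O(\delta(x_i))$ everywhere and $O(\delta(x_i)^{3/2})$ outside $S_i$, and it decays at a rate greater than $a/2$. The rest of (3.1) follows. By (2.6) we also get $-\Delta\Psi=f'(U_j)(h_j+\psi_j)+O(w)$ on $S_j$.

Finally, $|h_j|\le C\delta^{1/2}$ and $|U_jh_j|\le C\delta$ on $S_j$. Since $p\ge3$, for bounded $t,\eta$ we have

$$|f(t+\eta)-f(t)-f'(t)\eta|\le C(|t|+|\eta|)\eta^2.$$

Apply this with $t=U_j$, first for $\eta=U-U_j$ and then for $\eta=U+\Psi-U_j$. This gives (3.2). ∎

Fix an odd $\zeta\in C_c^\infty(-1,1)$ with $x\zeta(x)\ge0$ and $\zeta\not\equiv0$. Put $Z_j=\sigma_j^2\zeta(x-x_j)\sin n_jy$. By the monotonicity of $Q$, we have $\langle\partial_xU_j,Z_j\rangle\neq0$ for every nonempty row. Consider the auxiliary problem

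$$(3.4)\qquad \Delta v+f(v)+\gamma v=\beta v_x+\sum_j\langle v,Z_j\rangle Z_j\ \text{ in }S,\qquad v=0\ \text{ on }\partial S.$$

THEOREM 3.1. *There is $r>0$ such that, for $\delta_0$ small and under (h1)–(h2), problem (3.4) has exactly one solution $v=U+\Psi+\mathcal Gg$ with $\|g\|_\infty\le r$. It satisfies*

$$(3.5)\qquad |v-U-\Psi|+|\nabla(v-U-\Psi)|\le Cw.$$

Proof. Let $B_jg=f'(U_j)\mathcal Gg-\langle\mathcal Gg,Z_j\rangle Z_j$ and $[g]_j=\sup e^{-|x-x_j|/2}|g|$. By (2.2),

$$(3.6)\qquad |B_jg|\le Ce^{-|x-x_j|/2}[g]_j,$$

and $B_j$ is compact on the Banach space with norm $[\cdot]_j$. For an empty row, $B_j=0$.

Suppose the row is nonempty and $g=B_jg$. Then $\phi=\mathcal Gg$ lies in $H_0^1(S)$ and solves

$$-\Delta\phi-f'(U_j)\phi+\langle\phi,Z_j\rangle Z_j=0.$$

Testing with $\partial_xU_j$ gives $\langle\phi,Z_j\rangle=0$. Nondegeneracy then gives $\phi=0$. Hence $(1-B_j)^{-1}=1+N_j$, where $N_j=B_j(1-B_j)^{-1}$ also satisfies (3.6). Now

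$$\Big(1-\sum B_i\Big)\Big(1+\sum N_j\Big)=1-\sum_{i\ne j}B_iN_j.$$

The function $\log w$ has Lipschitz constant at most $1/4$. Writing $\|g\|_w=\sup|g|/w$, we obtain

$$\Big|\sum_{i\neq j}B_iN_jg\Big|\le Cw(x)\|g\|_w\sum_{i\ne j}e^{-|x-x_i|/4}e^{-|x_i-x_j|/4}=o(1)\,w(x)\|g\|_w.$$

The same estimate holds for the product in the other order, and with $1$ in place of $w$. Thus $1-\sum B_j$ has a uniformly bounded inverse for both $\|\cdot\|_\infty$ and $\|\cdot\|_w$.

We have $\langle U_j,Z_j\rangle=0$ by parity, and $n_j$ is not a frequency of $h_j$ or $\psi_j$. So $\langle U+\Psi,Z_j\rangle=O(w(x_j))$. By Lemma 3.1 and (h2), problem (3.4) takes the form

$$\Big(1-\sum B_j\Big)g=g_0+\mathcal M(g),\qquad\|g_0\|_w\le C,\qquad\mathcal M(0)=0.$$

Since $f'(U+\Psi)-\sum f'(U_j)=o(1)$, the map $\mathcal M$ has Lipschitz constant $Cr+o(1)$ on $\{\|g\|_\infty\le r\}$, in both norms. The contraction principle gives a unique solution. It satisfies $\|g\|_w\le C+\frac12\|g\|_w$, and $\|g\|_w$ is finite because $\inf\delta>0$. Then (2.2) gives (3.5). ∎

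REMARK 3.1. Below, each chain is generated from finitely many rows by odd reflection across one or two fixed empty rows, and $\beta$ is reflected oddly too. By uniqueness $v$ is odd across those rows, so it vanishes on them. The linearization of (3.4) at $v$ is invertible by the proof above. Hence $v$ is a $C^1$ function of the finitely many positions.

Define the *pressure* by

$$P(x)=\int_0^\pi\Big\{\frac12v_x^2-\frac12v_y^2+F(v)+\frac\gamma2v^2\Big\}dy.$$

By (3.4),

$$(3.7)\qquad P'(x)=\beta\int_0^\pi v_x^2\,dy+\sum_j\langle v,Z_j\rangle\int_0^\pi Z_jv_x\,dy.$$

The $j$-th gap has a coarse end and a fine end. Let $b$ be the frequency at the fine end, and let $j'$ be the other gap adjacent to that end. Let $x_j^*$ be the point of the $j$-th gap at distance $\frac a{a+b}T_j$ from the fine end. Put $P_j=P(x_j^*)$.

THEOREM 3.2. *Under (h1)–(h2),*

$$(3.8)\qquad P_j=a\kappa_a^2\Big(\rho\,e^{-2aT_j}+\tau\,e^{-a(T_j+T_{j'})}\Big)+o(1)\,\delta(x_j)^2.$$

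*Here $(\rho,\tau)=(\rho(b,a),\tau(b,a))$ if the fine row is nonempty, and $(\rho,\tau)=(0,\pi a)$ if it is empty.*

Proof. By symmetry we may assume that the fine end is the right one, with index $i=j+1$. The line $x=x_j^*$ lies in $S_i$. Put $\xi=x-x_i$ and $\mu=\delta^{b/(a+b)}$. By (2.3), (2.8), (3.1) and (3.5), on this line

$$v=\big(s_ie^{-a\xi}+s''e^{a\xi}\big)\sin ay+\sigma_i\kappa_be^{b\xi}\sin by+O(w),\qquad\pi as''=\tau s_i'-\rho s_i,$$

and the same holds for the gradient. Each displayed term is $O(\mu)$. Hence

$$P_j=-\pi a^2s_is''+O(\mu w+\mu^4+\delta^2\mu^2).$$

The error is $o(\delta^2)$ because $b/(a+b)>1/2$. Consecutive coarse rows have opposite signs, so $s_is_i'<0$, and (3.8) follows. ∎

The signs of the fine rows do not appear in the main term of (3.8), and that term is positive.

## 4 Application to the Number of Solutions

We use nonempty rows $1,\dots,2m+1$. The $m$ fine rows among them carry an arbitrary word $\sigma\in\{\pm1\}^m$. In both cases below we put $z_j=e^{-aT_j}/\delta(x_j)$ and require

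$$(4.1)\qquad M^{-2}\le z_j\le M.$$

The two gaps adjacent to an empty row will be mirror images of each other. So Theorems 2.1 and 3.2 give constants $0<c_0\le C_0$, independent of $M$, such that

$$(4.2)\qquad c_0z_j^2-o(1)\le\frac{P_j}{\delta(x_j)^2}\le C_0z_j(z_j+z_{j'})+o(1).$$

We always choose $M$ first, then $K=\max\{M,3\}$, and then $\delta_0$.

**Case 1: On a long rectangle.** Let $\Sigma=(0,\ell)\times(0,\pi)$ and $\beta=\gamma=0$. Put empty rows at $x_0=0$ and $x_{2m+2}=\ell$, and extend the chain by odd reflections. Let $\delta$ be the constant $e^{-a\ell/(2m+2)}$. Let $\Pi$ be the compact set of positions for which (4.1) holds for $0\le j\le2m+1$. With $J$ taken over $\Sigma$, define on $\Pi$

$$\mathcal E_\sigma=J(v)+\frac12\sum_{j=1}^{2m+1}\langle v,Z_j\rangle^2.$$

LEMMA 4.1. *There are $M$ and $\delta_0$ such that, if $\delta\le\delta_0$, the following holds for every word $\sigma$ and every choice of the fine frequencies. At each minimum point of $\mathcal E_\sigma$ on $\Pi$, the function $v$ solves (1.1) on $\Sigma$, and $J(v)=\min_\Pi\mathcal E_\sigma$.*

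Proof. By (3.4), $v$ is a critical point of $J+\frac12\sum\langle\cdot,Z_j\rangle^2$ on $H_0^1(\Sigma)$. Together with (3.7), this gives

$$(4.3)\qquad\frac{\partial\mathcal E_\sigma}{\partial x_j}=\langle v,Z_j\rangle\langle v_x,Z_j\rangle=P_j-P_{j-1}.$$

Thus $d\mathcal E_\sigma=-\sum P_j\,dT_j$. At a minimum point we must have $P_i\le P_k$ whenever gap $i$ can be lengthened and gap $k$ shortened, that is, whenever $z_i>M^{-2}$ and $z_k<M$.

Take $M=4C_0/c_0$. Since $\prod z_j=1$, some $k$ satisfies $z_k\le1$ and $z_kz_{k'}\le1$. Then $P_k\le(2C_0+o(1))\delta^2$. If some $z_i=M$, then $P_i\ge(c_0M^2-o(1))\delta^2>P_k$, which is impossible.

Similarly, some $i$ has $z_i\ge1$, so $P_i\ge(c_0-o(1))\delta^2$. If some $z_k=M^{-2}$, then $P_k\le(c_0/2+o(1))\delta^2<P_i$, which is again impossible.

So the minimum point is interior and (4.3) vanishes. By (3.5), $\langle v_x,Z_j\rangle\ne0$. Hence $\langle v,Z_j\rangle=0$ for all $j$. ∎

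**Case 2: On a disc or a concentric annulus.** By scaling, let $\Omega$ be the unit disc or the annulus $r_0<r<1$, in polar coordinates $(r,\vartheta)$. For a large integer $R$, set

$$(4.4)\qquad u=R^\alpha r^{-\alpha}v(R\log r,R\vartheta).$$

Then (1.1) becomes $\Delta v+f(v)+\gamma v=\beta v_x$, with $\beta=2\alpha/R$ and $\gamma=\alpha^2/R^2$.

Put an empty row at $x_{2m+2}=0$. For the annulus put another at $x_0=R\log r_0$. Let $\delta(x_j)=\sqrt{j/R}$ for $1\le j\le2m+2$. Let $\log\delta$ be affine between these points and constant to the left of $x_1$. Across the empty rows, extend the chain and $\beta$ oddly and $\delta$ evenly. The unknowns are $z_1,\dots,z_{2m+1}$, in the cube (4.1).

LEMMA 4.2. *There are $M$ and $c>0$ such that the following holds for large $R$, $m=\lfloor cR\rfloor$ and every word $\sigma$. At some point of the cube, (4.4) solves (1.1), and $\|u\|_\infty\le CR^\alpha$.*

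Proof. We have $\sup\delta^2=(2m+2)/R$ and

$$|x_1|\le\frac1{2a}\sum_{j=1}^{2m+1}\log\frac{M^4R}{j}\le\frac{2m+1}{2a}\log\frac{eM^4R}{2m+1}.$$

So, for any $M$, a small $c$ makes both $\sup\delta$ and $|x_1|/R$ as small as we wish. The rows then fit in the domain, and (h1)–(h2) hold.

Let $\bar x=x_1-a^{-1}\log R$. By (3.1), (3.3) and (3.5), $v$ and $\nabla v$ are $O(w)$ on the line $x=\bar x$. Hence $P(\bar x)=o(1/R)$. Put

$$Y_j=P(\bar x)+\frac{2\alpha}R\int_{\bar x}^{x_j^*}\!\int_0^\pi v_x^2\,dy\,dx.$$

By (3.7),

$$(4.5)\qquad P_j-Y_j=\sum_{i=1}^j\langle v,Z_i\rangle\langle v_x,Z_i\rangle.$$

Each gap involved has length $O(|\log\delta|)$, and $\nabla(v-U)=O(\delta)$. So the double integral equals $\sum_{i=1}^j(\|\partial_xW_{n_i}\|^2+o(1))$. Therefore $c_1\le Y_j/\delta(x_j)^2\le C_1$, with positive constants independent of $M$.

Choose $M$ with $c_0M^2>C_1$ and $2C_0/M<c_1$. By (4.2), $P_j-Y_j$ is positive on the face $z_j=M$ and negative on the face $z_j=M^{-2}$. The Poincaré–Miranda theorem gives a point where all these functions vanish. There (4.5) gives $\langle v,Z_j\rangle=0$ for all $j$. This settles the annulus.

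For the disc we must also consider the centre. On $x<\bar x$, the bounded function $v$ solves a linear equation $\Delta v-\beta v_x+(|v|^{p-1}+\gamma)v=0$ with small lower order coefficients. The functions $e^{\pm x/2}\cos\frac34(y-\frac\pi2)$ are positive supersolutions. By comparison, $|v|\le Ce^{(x-\bar x)/2}$. Hence $|u|\le CR^\alpha$ on the punctured disc, and the singularity at the centre is removable. ∎

THEOREM 4.1. *Let $p\ge3$, and let $\Omega$ be a grid domain, a disc or a concentric annulus. There are $c,C>0$ such that, for all large $k$, BVP (1.1) has at least $e^{c\sqrt k}$ pairwise inequivalent solutions with*

$$\mathrm{MI}^*(u)\le k,\qquad\|u\|_\infty\le Ck^{1/(p-1)},\qquad J(u)\le Ck^{(p+1)/(p-1)}.$$

Proof. Take $d=1$ and $b=b_1$, and let $R$ be a large integer. For a disc or an annulus use Lemma 4.2.

For a grid domain, scale so that a cell is $(0,l)\times(0,\pi)$. Apply Lemma 4.1 with $\ell=Rl$ and the largest $m$ for which $\delta\le\delta_0$. Then $m\ge cR$. The function $u=R^\alpha v(Rx,Ry)$ solves the equation in the whole plane and vanishes on every grid line. So it solves (1.1).

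In all cases each of the $2^m$ words gives a solution with $\|u\|_\infty\le CR^\alpha$.

The word can be recovered from the solution. The coefficient of $\sin by$ in $v$ is

$$v_b(x)=\sum_{j\text{ even}}\sigma_j\,(W_b)_b(x-x_j)+o(1),$$

where $(W_b)_b$ is positive and decays at infinity. So the large values of $|v_b|$ form $m$ widely separated clusters, one at each fine row, and their signs spell $\sigma$.

On a grid domain an equivalence class has at most $16$ members. On a disc or an annulus, an equivalence between two of our solutions preserves $v_b$ up to one overall sign, so it preserves $\pm\sigma$. Thus we have at least $2^{m-4}$ classes.

The Dirichlet eigenvalues of $-\Delta$ satisfy $\lambda_j\ge2\pi j/|\Omega|$ [15]. Therefore

$$\mathrm{MI}^*(u)\le\frac{p|\Omega|}{2\pi}\|u\|_\infty^{p-1}\le C'R^2.$$

Also $J(u)\le|\Omega|\,\|u\|_\infty^{p+1}$. Take $R=\lfloor\sqrt{k/C'}\rfloor$. ∎

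Call a sequence of solutions $w_1,w_2,\dots$ a *run* of the local minimax method of [16] if each $w_n$ is a local maximum point of $J$ on a half space $L+\mathbb R_+v$, with $L=\mathrm{span}\{w_1,\dots,w_{n-1}\}$ and $w_n\notin L$.

COROLLARY 4.1. *Under the hypotheses of Theorem 4.1, for large $k$, at least $e^{c\sqrt k}/k$ runs are needed to meet every equivalence class of solutions with $\mathrm{MI}^*\le k$.*

Proof. In a run, $J''(w_n)$ is nonpositive on a space of dimension $n$. So $\mathrm{MI}^*(w_n)\ge n$ (compare [21]), and the run contains at most $k$ solutions with $\mathrm{MI}^*\le k$. ∎

## 5 Application to the Number of Critical Values

The solutions above may share their energies. To separate the energies we return to Case 1 and find the leading term of $\mathcal E_\sigma$ that depends on $\sigma$. It comes from two fine rows of equal frequency acting on each other through the coarse row between them.

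LEMMA 5.1. *On $\Pi$,*

$$(5.1)\qquad\mathcal E_\sigma=\mathcal E^0-\sum_{j\text{ odd},\ n_{j-1}=n_{j+1}}\tau(a,n_{j+1})\,s_js_j'+O(\ell\delta^{2+\theta}),$$

*where $1\le j\le2m+1$ and $\mathcal E^0$ does not depend on $\sigma$.*

Proof. On $\Pi$ every gap has length $a^{-1}|\log\delta|+O(1)$. Powers of $|\log\delta|$ multiplying $\delta^{5/2}$ are absorbed in the error, because $\theta<1/2$.

*Step 1: Removing the corrections.* Since $v$ is a critical point of $J+\frac12\sum\langle\cdot,Z_j\rangle^2$, estimate (3.5) gives $\mathcal E_\sigma=J(U+\Psi)+O(\ell w^2)$. By the trapezoid rule,

$$J(U+\Psi)-J(U)=\tfrac12\big(J'(U)+J'(U+\Psi)\big)\Psi+O(\ell\delta^3).$$

Lemma 3.1 and (3.3) now yield

$$(5.2)\qquad\mathcal E_\sigma=J(U)-\frac12\sum_{j=1}^{2m+1}\int_Sf'(U_j)h_j\psi_j+O(\ell\delta w).$$

*Step 2: The gradient term.* Unfolding the reflections gives

$$\int_\Sigma|\nabla U|^2=\sum_{j=1}^{2m+1}\sum_{i\in\mathbb Z}\int_Sf(U_j)U_i.$$

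For each $j$, the terms with $|i-j|\ge3$ total $O(\delta^3)$. Those with $|i-j|=1$ are $O(\delta^{5/2})$ by (2.3), because $n_i$ is not a frequency of $f(U_j)$. Again by (2.3), up to $O(\delta^3)$,

$$(5.3)\qquad\int_Sf(U_{j\mp1})U_{j\pm1}=\begin{cases}\pi\nu\,s_js_j'&\text{if }n_{j-1}=n_{j+1}=\nu,\\0&\text{otherwise.}\end{cases}$$

*Step 3: The potential term.* On the right half of $S_j$ put $t=x-x_j$. There $|U_j|\le Ce^{-at}$ and $|U_{j+1}|\le C\delta e^{at}\le C\delta^{1/2}$. Also $U_{j-1}=O(\delta)$ and $U_{j\pm2}=O(\delta^{3/2})$, and the remaining rows total $O(\delta^{5/2})$.

Expand $F(U)$ to second order about $U_j+U_{j+1}$. In the first order term use

$$f(U_j+U_{j+1})=f(U_j)+f'(U_j)U_{j+1}+O(\delta^{3/2}),\qquad f'(U_j)U_{j+1}=O(\delta).$$

The second order term is $\frac12f'(U_j)U_{j-1}^2+O(\delta^{5/2})$. We obtain

$$(5.4)\qquad\begin{aligned}F(U)={}&F(U_j+U_{j+1})+F(U_j+U_{j-1})-F(U_j)\\&+f'(U_j)U_{j-1}U_{j+1}+f(U_j)(U_{j-2}+U_{j+2})+O(\delta^{5/2}).\end{aligned}$$

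By symmetry this holds on all of $S_j$.

We check that the first line of (5.4), integrated in $y$, is independent of $\sigma$ up to $O(\delta^{2+\theta})$. Write $A=U_j$ and $B=U_{j\pm1}$. The part of $F(A+B)$ that depends on the signs is

$$\tfrac12\big(F(A+B)-F(A-B)\big)=f(A)B+O\big((|A|+|B|)^{p-2}|B|^3\big).$$

As in Step 2, $\int_0^\pi f(A)B\,dy=O(\delta^{5/2})$. If $p>3$, the remainder is $O(\delta^3+\delta^{(p+1)/2})=O(\delta^{2+\theta})$.

If $p=3$, the remainder is exactly $AB^3$. Replacing $B$ by its tail changes it by $O(\delta^{3/2}w)$. The cube of a tail of frequency $\nu$ has the frequencies $\nu$ and $3\nu$. Neither is an odd multiple of $n_j$, so its product with $A$ integrates to zero in $y$.

*Step 4: Collecting terms.* All remaining dependence on $\sigma$ is through the products $s_js_j'$ with $j$ odd. Put $\nu=n_{j-1}$ and $\nu'=n_{j+1}$. In $\int_{S_j}f'(U_j)U_{j-1}U_{j+1}$ we may replace $U_{j\pm1}$ by their tails and $S_j$ by $S$, within the permitted error. This term and (5.2) then contribute

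$$-s_js_j'\int_Sf'(W_a)\Big\{h_\nu^-h_{\nu'}^++\tfrac12h_\nu^-\psi^+_{a,\nu'}+\tfrac12h_{\nu'}^+\psi^-_{a,\nu}\Big\}.$$

If $\nu\ne\nu'$, this vanishes, because $\nu\not\equiv\pm\nu'\pmod{2a}$. If $\nu=\nu'$, it equals $-(\tau(a,\nu)-\pi\nu)s_js_j'$. In that case the terms (5.3) contribute $\pi\nu s_js_j'$ through Step 2 and $-2\pi\nu s_js_j'$ through (5.4). The sum is $-\tau(a,\nu)s_js_j'$. ∎

THEOREM 5.1. *Let $p\ge3$, and let $\Omega$ be a grid domain. For every $N$ and all sufficiently large $E$, the functional $J$ has at least $E^N$ distinct critical values in $[0,E]$.*

Proof. Fix $d$ and the frequencies of Theorem 2.1. As in the proof of Theorem 4.1, let $\ell=Rl$ with $R$ a large integer. Put $n=\lfloor\sqrt R\rfloor$ and $m=d(n+1)$. Then $\delta\le e^{-c\sqrt R}$.

Divide the fine rows into $d$ consecutive blocks of $n+1$ rows, and give the $i$-th block the frequency $b_i$. Each block contains $n$ pairs of consecutive fine rows. The products of the signs in these pairs can be prescribed freely. For $\mathbf t\in\{0,\dots,n\}^d$, choose a word $\sigma(\mathbf t)$ for which the first $t_i$ products in block $i$ are $-1$ and the others are $+1$.

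By (5.1) and Theorem 2.1, changing one product in block $i$ from $+1$ to $-1$ raises the explicit part of $\mathcal E_\sigma$. The increase lies between $c\delta^{2b_i/a}$ and $C\delta^{2b_i/a}$.

Let $\mathbf t$ precede $\mathbf t'$ in lexicographic order, with the first difference at place $i$. Then everywhere on $\Pi$,

$$\mathcal E_{\sigma(\mathbf t')}-\mathcal E_{\sigma(\mathbf t)}\ge c\,\delta^{2b_i/a}-Cm\,\delta^{2(b_i+1)/a}-C\ell\,\delta^{2+\theta}.$$

This is positive for large $R$, since $2b_i/a<2+\theta$ and $\delta\le e^{-c\sqrt R}$. So the $(n+1)^d$ minima over $\Pi$ are distinct.

By Lemma 4.1 these minima are energies of solutions on $\Sigma$. The passage to $u=R^\alpha v(Rx,Ry)$ multiplies all of them by $R^{2\alpha+1}$ times the number of cells of $\Omega$. Thus $J$ has at least $R^{d/2}$ critical values below $C_dR^{2\alpha+2}$. The exponent $2\alpha+2$ does not depend on $d$, and $d$ is arbitrary. ∎

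In the terminology of [7], the *$q$-spectrum* of $\Omega$ is the set of critical values of $\int|\nabla u|^2$ on $\{u\in H_0^1(\Omega):\|u\|_q=1\}$. Its Ljusternik–Schnirelman part consists of the minimax values $\lambda_{k,LS}$ over compact symmetric sets of genus at least $k$.

COROLLARY 5.1. *Let $q\ge4$, and let $\Omega$ be a grid domain, for example a square. The number of points of the $q$-spectrum below $\Lambda$ grows faster than every power of $\Lambda$. At most $C\Lambda^{q/2}$ of them are Ljusternik–Schnirelman values.*

Proof. Take $p=q-1$. By homogeneity, $\lambda$ is in the $q$-spectrum exactly when $(\frac12-\frac1q)\lambda^{q/(q-2)}$ is a nonzero critical value of $J$. So Theorem 5.1 gives the first statement.

A set of genus at least $k$ contains a function $u$ orthogonal to the first $k-1$ Dirichlet eigenfunctions. For this $u$, the Gagliardo–Nirenberg inequality and the bound $\lambda_k\ge2\pi k/|\Omega|$ give

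$$1=\|u\|_q^q\le C\|u\|_2^2\|\nabla u\|_2^{q-2}\le Ck^{-1}\|\nabla u\|_2^q.$$

Hence $\lambda_{k,LS}\ge ck^{2/q}$. ∎

Several questions are not answered here. The condition $p\ge3$ makes the reflection integral in (2.7) converge for nearby frequencies, and we have no result for $1<p<3$. The shape of the domain is used to reduce the problem to a strip of fixed width, so general smooth domains and higher dimensions are not covered. On discs and annuli we have counted solutions but not critical values. Finally, we prove no upper bound, and we do not know whether $\sqrt k$ is the true order of the exponent in Theorem 4.1.
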